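# On piecewise linear approximations of sums of bilinear terms: the optimal order of the number of simplices in univariate reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract** A product of two variables can be approximated by a sum of univariate piecewise linear functions of linear forms. Quadratic functions are usually treated by doing this for one product at a time. We determine how many simplices are needed if the linear forms and the univariate functions may be chosen freely. First, we show that every quadratic function of $n$ variables over a box can be approximated to within $\delta$ times its range with $O(n/\sqrt\delta)$ simplices in total, however many products it contains. The construction uses a new, non-quadratic reformulation of $xy$. Second, we prove that this order is optimal in the worst case whenever $\delta$ is below an absolute constant. For such $\delta$ and almost all dense bilinear functions with coefficients $\pm1$, the optimum is $\Theta(n/\sqrt\delta)$, whereas the best termwise approximation has $\Theta(n^2/\sqrt\delta)$ simplices. Finally, for each individual quadratic function and all sufficiently small errors, we determine the optimum up to a factor $O(\log^3 n)$.

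**Keywords** Bilinear programming · Piecewise linear approximations · Univariate reformulations · Lower bounds · Ridge functions

**Mathematics Subject Classification** 90C20 · 90C11 · 41A15 · 41A30

## 1 Introduction

Non-convex quadratic problems are often solved approximately by replacing their variable products with piecewise linear (pwl.) functions, which are then modelled by mixed-integer programming (MIP). The size of the standard models is governed by the number of simplices on which these functions are linear. In [1], Bärmann, Burlacu, Hager and Kleinert study this number for a single product $xy$. They consider the reformulation Bin1,
$$xy=\Big(\frac{x+y}{2}\Big)^2-\Big(\frac{x-y}{2}\Big)^2,$$
and two reformulations with three squares, Bin2 and Bin3. All three reach an error $\varepsilon$ with $O(\varepsilon^{-1/2})$ simplices, while a bivariate interpolation needs $\Omega(\varepsilon^{-1})$. For $n$ variables, the authors observe that sharing the squares $x_i^2$ saves some univariate functions, although a dense problem still has order $n^2$ of them. This leads to our question: how small can a univariate approximation of an entire quadratic function be?

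Recent work refines the analysis of a single product. Optimal triangulations of the plane are studied in [5]. In [11], the errors of Bin1 are computed exactly, and sums of products are handled by adding the termwise errors. For general quadratic functions, the classical alternative is to diagonalize the matrix and interpolate the resulting squares, as in [12]. With equidistant vertices, this gives $O(n^{3/2}/\sqrt\delta)$ simplices for a relative error $\delta$; see Remark 1. In [2, 6], the authors construct relaxations with only $O(n\log(1/\varepsilon))$ binary variables. These keep convex quadratic constraints, or outer approximations for all products, and thus concern a different measure of size. Lower bounds of order $\varepsilon^{-1/2}$ follow from counting linear pieces, as is done for neural networks in [13, 16]. We know of no earlier bounds for general quadratic functions that match in both the dimension and the accuracy.

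We provide such bounds. Let $F$ be a quadratic function over a box in $\mathbb R^n$, and let $\Delta$ be the difference between its maximum and its minimum. Our results are as follows.

(i) There is always a univariate $\varepsilon$-approximation with $O(n\sqrt{\Delta/\varepsilon})$ simplices (Theorem 1). If $\varepsilon/\Delta$ is below an absolute constant, this order is already necessary for $\lfloor n/2\rfloor$ disjoint products (Theorem 2).

(ii) In the same range of $\varepsilon$, almost all dense bilinear functions with coefficients $\pm1$ require $\Theta(n\sqrt{\Delta/\varepsilon})$ simplices. If each linear form may contain at most two variables, as in Bin1, Bin2 and Bin3, they require $\Theta(n^2\sqrt{\Delta/\varepsilon})$ simplices (Theorem 3).

(iii) For every fixed $F$ and sufficiently small $\varepsilon$, a spectral quantity determines the optimum up to a factor $O(\log^3 n)$ (Theorem 4).

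All lower bounds allow arbitrary vertices and arbitrary cancellation between the errors of the summands.

Section 2 fixes the notation. We prove (i) and (ii) in Sect. 3.1 and (iii) in Sect. 3.2. The practical scope of the results is discussed in Sect. 3.3, and Sect. 4 concludes.

## 2 Univariate approximations and the range of a quadratic function

Throughout, $n\ge2$, and $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Univariate pwl. approximations

We consider
$$F(x)=x^\top Qx\quad\text{over}\quad B:=[-1,1]^n,\qquad \Delta:=\max_BF-\min_BF,$$
where $Q\neq0$ is symmetric. We call $\Delta$ the *range* of $F$.

**Definition 1** A *univariate approximation* is a finite sum
$$f(x)=f_0(x)+\sum_k g_k(a_k^\top x),$$
where $f_0$ is affine, $a_k\in\mathbb R^n\setminus\{0\}$, and $g_k$ is a continuous pwl. function over a triangulation $\mathcal T_k$ of the interval $a_k^\top B$. Its *size* is the number of simplices $\sum_k|\mathcal T_k|$. It is *termwise* if every $a_k$ has at most two non-zero entries.

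**Definition 2** We call $f$ an *$\varepsilon$-approximation* of $F$ if $\max_B|f-F|\le\varepsilon$. The least size of a univariate $\varepsilon$-approximation is denoted by $N(F,\varepsilon)$, and the least size of a termwise one by $N_2(F,\varepsilon)$.

Size and error are measured as in [1, Definitions 5 and 9]. Unlike [1], we do not require the $g_k$ to interpolate the summands of a prescribed reformulation. Our lower bounds therefore cover interpolations, while the construction for Theorem 1 uses the additional freedom.

An arbitrary quadratic function $G$ over a box reduces to this setting. We rescale the box to $B$ and absorb the affine part of $G$ into $f_0$. The remaining quadratic form differs from $\frac12(G(x)+G(-x))$ by a constant, so its range is at most that of $G$.

### 2.2 Two consequences of a bounded range

We use two classical results. Khintchine's inequality [14] states that $\mathbb E|a^\top\sigma|\ge\|a\|_2/\sqrt2$ for a uniformly random $\sigma\in\{\pm1\}^n$. Grothendieck's factorization theorem [10, Theorem 2.1] states the following. If $|z^\top Qx|\le M$ for all $x,z\in B$, then there are probability vectors $p,p'$ such that
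$$|z^\top Qx|\le K_GM\Big(\sum_ip_iz_i^2\Big)^{1/2}\Big(\sum_ip'_ix_i^2\Big)^{1/2}\qquad\text{for all }x,z\in\mathbb R^n.$$
Here, $K_G<2$ is the real Grothendieck constant. We write $Q_i$ for the $i$-th row of $Q$.

**Lemma 1** *(a) We have $\sum_i\|Q_i\|_2\le\sqrt2\,\Delta$.*

*(b) There are $d_1,\dots,d_n>0$ with $\sum_id_i=1$ such that $\sum_i(Qx)_i^2/d_i\le4\Delta^2$ for all $x\in B$.*

*Proof* For $x,z\in B$, we have
$$|z^\top Qx|=\Big|F\Big(\frac{x+z}2\Big)-F\Big(\frac{x-z}2\Big)\Big|\le\Delta.$$
Thus, $\|Q\sigma\|_1\le\Delta$ for every sign vector $\sigma$, and taking expectations proves (a).

For (b), we apply the factorization with $M=\Delta$. Since $K_G<2$, mixing $p$ with a small multiple of the uniform distribution gives a positive probability vector $d$ with
$$|z^\top Qx|\le2\Delta\Big(\sum_id_iz_i^2\Big)^{1/2}\qquad\text{for all }x\in B,\ z\in\mathbb R^n.$$
The choice $z_i=(Qx)_i/d_i$ yields the claim. □

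## 3 Structural properties of general and termwise univariate approximations

### 3.1 Number of simplices in the worst case

We first determine the worst-case order of $N(F,\varepsilon)$, then study $N_2(F,\varepsilon)$, and finally compare the two.

#### 3.1.1 General univariate approximations

As in Glover's linearization [8], we group the products by rows, i.e. we write $F(x)=\sum_ix_i(Qx)_i$. A single factor $(Qx)_i$ may be large, but Lemma 1(b) bounds a weighted sum of the squares of all these factors. We can therefore accept an error that grows quadratically in the second factor of each product. Our aim is to approximate $xy$ over the unbounded strip $[-1,1]\times\mathbb R$ with error $\delta(1+y^2)$ and only $O(\delta^{-1/2})$ pieces.

Fix a smooth, odd, $2\pi$-periodic function that equals the identity on $[-1,1]$. Its Fourier coefficients $\alpha_j$ decay faster than any power of $j$ and satisfy
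$$\sum_{j\ge1}\alpha_j\sin(jw)=w\qquad\text{for }|w|\le1.\tag{1}$$
The next lemma is a variant of the sampling formulas for derivatives of band-limited functions; cf. [3].

**Lemma 2** *Let $h(u)=\int_{-1}^1\sin(\tau u)\nu(\tau)\,d\tau$ with $\nu$ integrable, and let $H(u)=\int_0^uh$. Then, for $|x|\le1$ and $y\in\mathbb R$,*
$$x\,h(y)=\sum_{j\ge1}\frac{\alpha_j}2\big(H(y+jx)-H(y-jx)\big).$$

*Proof* Integrating $h$ gives
$$\frac12\big(H(y+jx)-H(y-jx)\big)=\int_{-1}^1\sin(\tau y)\,\frac{\sin(j\tau x)}{\tau}\,\nu(\tau)\,d\tau.$$
The integrand is bounded by $j|\nu(\tau)|$. We may thus multiply by $\alpha_j$, sum under the integral and use (1) with $w=\tau x$. □

We apply the lemma to the odd entire functions
$$\psi(u):=\frac{27\sin^3(u/3)}{u^2},\qquad\varphi(u):=8\psi(u/8)-\psi(u).$$
Let $\rho$ be the density of a sum of three independent uniform variables on $[-\frac13,\frac13]$. It is continuously differentiable and supported on $[-1,1]$, and
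$$\psi(u)=u\int\cos(\tau u)\rho(\tau)\,d\tau=-\int\sin(\tau u)\rho'(\tau)\,d\tau.$$
Hence, $\psi$ has the form required in Lemma 2. By a change of variable, so has $\varphi$.

Near zero, we have $\psi(u)=u+O(u^3)$ and $\varphi(u)=O(u^3)$. At infinity, both functions and their derivatives are $O(u^{-2})$. Their primitives $\Psi(u):=\int_0^u\psi$ and $\Phi(u):=\int_0^u\varphi$ are therefore even and satisfy
$$\begin{aligned}|\Psi(u)|&\le C\min\{u^2,1\},&\qquad|\Psi''(u)|&\le C\min\{1,u^{-2}\},\\|\Phi(u)|&\le C\min\{u^4,1\},&\qquad|\Phi''(u)|&\le C\min\{u^2,u^{-2}\}.\end{aligned}\tag{2}$$

As $8^l\psi(y/8^l)\to y$ for $l\to\infty$, a telescoping sum gives
$$y=\psi(y)+\sum_{l\ge0}8^l\varphi(y/8^l).$$
We multiply by $x$ and apply Lemma 2 to $\psi$ at $(x,y)$ and to $\varphi$ at $(x/4^l,y/8^l)$. For $|x|\le1$ and $y\in\mathbb R$, this yields the univariate reformulation
$$\begin{aligned}xy={}&\sum_{j\ge1}\frac{\alpha_j}2\big(\Psi(y+jx)-\Psi(y-jx)\big)\\&+\sum_{l\ge0}\sum_{j\ge1}32^l\,\frac{\alpha_j}2\left(\Phi\Big(\frac{y+2^ljx}{8^l}\Big)-\Phi\Big(\frac{y-2^ljx}{8^l}\Big)\right).\end{aligned}\tag{3}$$
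In contrast to Bin1, the slopes of the linear forms change with the order of magnitude of $y$. The two functions in (3) are approximated as follows; the proof is given in Appendix A.

**Lemma 3** *For every real $r>0$, there are continuous pwl. functions $\Psi_r,\Phi_r\colon\mathbb R\to\mathbb R$ such that, for all $u$,*
$$|\Psi(u)-\Psi_r(u)|\le Cr^{-2}(1+u^2),\qquad|\Phi(u)-\Phi_r(u)|\le Cr^{-2}\min\{u^2,|u|^3\}.$$
*They vanish identically if $r<1$ and have at most $8r$ pieces each otherwise.*

**Lemma 4** *For every $\delta>0$, there is a finite sum $P(x,y)$ of continuous pwl. functions of linear forms, with at most $C\delta^{-1/2}$ pieces in total, such that*
$$|P(x,y)-xy|\le\delta(1+y^2)\qquad\text{for }|x|\le1,\ y\in\mathbb R.$$

*Proof* Let $R>0$. In (3), we replace $\Psi$ in the $j$-th term by $\Psi_r$ with $r=Rj^{-2}$. We replace $\Phi$ in the term $(l,j)$ by $\Phi_r$ with $r=R\,2^{-l/4}j^{-2}$. After discarding the terms with $r<1$, which vanish, a finite sum $P$ remains. Its number of pieces is at most
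$$16R\sum_{j\ge1}j^{-2}\Big(1+\sum_{l\ge0}2^{-l/4}\Big)\le CR.$$

For the error in the first line of (3), we use $1+(y\pm jx)^2\le3j^2(1+y^2)$. For the second line, let $t=y\pm2^ljx$ and $u=t/8^l$. If $|y|\ge2^lj$, then $t^2\le4y^2$. Otherwise, $|t|\le2^{l+1}j$ and thus $8^{-l}|t|^3\le8j^3$. In both cases,
$$32^l\min\{u^2,|u|^3\}=2^{-l}\min\{t^2,8^{-l}|t|^3\}\le8\cdot2^{-l}j^3(1+y^2).$$
By Lemma 3 and the decay of the $\alpha_j$, we obtain
$$|P(x,y)-xy|\le\frac{C(1+y^2)}{R^2}\sum_{j\ge1}|\alpha_j|\,j^7\Big(1+\sum_{l\ge0}2^{-l/2}\Big)\le\frac{C(1+y^2)}{R^2}.$$
It remains to choose $R$ as a suitable constant multiple of $\delta^{-1/2}$. □

We can now prove the main upper bound.

**Theorem 1** *For every symmetric $Q$ and every $\varepsilon>0$, we have $N(F,\varepsilon)\le Cn\sqrt{\Delta/\varepsilon}$.*

*Proof* Take $d$ from Lemma 1(b) and define the linear forms $y_i:=(Qx)_i/(2\Delta d_i)$. Over $B$, we have
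$$F(x)=2\Delta\sum_id_ix_iy_i\qquad\text{and}\qquad\sum_id_iy_i^2\le1.$$
Let $P$ be given by Lemma 4 for $\delta=\varepsilon/(4\Delta)$, and set $f(x):=2\Delta\sum_id_iP(x_i,y_i)$. A linear form in $(x_i,y_i)$ is a linear form in $x$. Hence, $f$ is a univariate approximation of size at most $Cn\delta^{-1/2}$. Its error is at most
$$2\Delta\delta\sum_id_i(1+y_i^2)\le4\Delta\delta=\varepsilon.\qquad\square$$

For the lower bound, we compare the number of linear regions with their diameter. This idea is familiar from [13, 16]. We apply it to volumes in a subspace in order to capture the dependence on the dimension.

**Lemma 5** *Let $U\in\mathbb R^{n\times k}$ and $\lambda>0$ satisfy $F(Uz)\ge\lambda\|z\|_2^2$ for all $z\in\mathbb R^k$. With $K:=\{z:Uz\in B\}$, we have*
$$N(F,\varepsilon)\ge\frac{k^{3/2}}{32}\operatorname{vol}(K)^{1/k}\sqrt{\lambda/\varepsilon}-k.$$

*Proof* Let $f$ be an $\varepsilon$-approximation of size $N$. The interior vertices of its triangulations define at most $N$ hyperplanes in $\mathbb R^k$. They divide $K$ into at most
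$$\sum_{i=0}^k\binom Ni\le\binom{N+k}k\le\Big(\frac{e(N+k)}k\Big)^k$$
convex cells, on each of which $f(Uz)$ is affine. For $z,z'$ in the same cell, it follows that
$$\frac\lambda2\|z-z'\|_2^2\le F(Uz)+F(Uz')-2F\Big(U\frac{z+z'}2\Big)\le4\varepsilon.$$
Thus, every cell lies in a ball of radius $\sqrt{8\varepsilon/\lambda}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so
$$\operatorname{vol}(K)^{1/k}\le\frac{e(N+k)}k\sqrt{\frac{16\pi e\,\varepsilon}{k\lambda}}.$$
The claim follows from $e\sqrt{16\pi e}<32$. □

**Theorem 2** *If $Q$ or $-Q$ has $k$ eigenvalues that are at least $\lambda>0$, then*
$$N(F,\varepsilon)\ge\frac{k^{3/2}}{16}\sqrt{\lambda/\varepsilon}-k.$$
*In particular, let $k=\lfloor n/2\rfloor$ and $F(x)=\sum_{i=1}^kx_{2i-1}x_{2i}$. Then $N(F,\varepsilon)\ge\frac k{64}\sqrt{\Delta/\varepsilon}$ for all $\varepsilon\le\Delta/4096$.*

*Proof* As $N(-F,\varepsilon)=N(F,\varepsilon)$, we may assume that the eigenvalues belong to $Q$. Let the columns of $U$ be corresponding orthonormal eigenvectors. By Vaaler's theorem [15], every section of $[-1,1]^n$ by a $k$-dimensional linear subspace has volume at least $2^k$. Lemma 5 now gives the first claim.

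In the example, $\lambda=\frac12$ and $\Delta=2k$, so the bound equals $k(\frac1{32}\sqrt{\Delta/\varepsilon}-1)$. □

**Remark 1** For comparison, write $F(x)=\sum_k\lambda_k(v_k^\top x)^2$ with orthonormal eigenvectors $v_k$. Interpolating each square over $m$ equal subintervals of $[-\sqrt n,\sqrt n]$ gives an error of at most $nm^{-2}\sum_k|\lambda_k|$. The triangle inequality for the nuclear norm and Lemma 1(a) show that $\sum_k|\lambda_k|\le\sqrt2\Delta$. For $\varepsilon\le\Delta$, this estimate leads to $O(n^{3/2}\sqrt{\Delta/\varepsilon})$ simplices.

#### 3.1.2 Termwise approximations

A fair comparison has to account for cancellation between the errors of different products. For Bin1 over a common grid, this cancellation can be computed exactly.

**Lemma 6** *Apply Bin1 to every term of $F$ and interpolate each square over $2m$ equal subintervals of $[-1,1]$. The resulting error is at most $\Delta/(3m^2)$. Consequently,*
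$$N_2(F,\varepsilon)\le2n^2\big\lceil\sqrt{\Delta/(3\varepsilon)}\,\big\rceil.$$

*Proof* Let $s$ be the interpolant of $t^2$. Its error is periodic, with the Fourier series
$$s(t)-t^2=\frac1{m^2}\Big(\frac16-\sum_{k\ge1}\frac{\cos(2\pi kmt)}{\pi^2k^2}\Big).$$
The approximation is
$$f(x)=\sum_{i,j}Q_{ij}\Big(s\Big(\frac{x_i+x_j}2\Big)-s\Big(\frac{x_i-x_j}2\Big)\Big).$$
Using $\cos(a-b)-\cos(a+b)=2\sin a\sin b$, we get
$$f(x)-F(x)=\frac2{\pi^2m^2}\sum_{k\ge1}\frac1{k^2}F\big(\sin(\pi kmx_1),\dots,\sin(\pi kmx_n)\big).$$
Since $F(0)=0$, we have $|F|\le\Delta$ over $B$, which proves the error bound. After merging the terms $(i,j)$ and $(j,i)$, at most $n^2$ univariate functions with $2m$ simplices each remain. □

**Definition 3** A *sign matrix* is a symmetric matrix with zero diagonal and all other entries in $\{\pm1\}$. It is *flat* if all its eigenvalues have modulus at most $3\sqrt n$.

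**Lemma 7** *If $Q$ is a sign matrix, then*
$$N_2(F,\varepsilon)\ge\frac{n(n-1)}8\Big(\frac{n^{3/4}}{\sqrt{12\varepsilon}}-1\Big).$$

*Proof* Let $f$ be a termwise $\varepsilon$-approximation of size $N$. Set $M:=n(n-1)/2$ and $m:=\lfloor4N/M\rfloor+1$. We divide $[-1,1]$ into $m$ equal intervals and draw $I_1,\dots,I_n$ from them independently and uniformly.

Consider a summand whose linear form contains exactly the two variables $x_i$ and $x_j$. Each interior vertex of its triangulation defines a line in the $(x_i,x_j)$-plane. We call the pair $\{i,j\}$ *cut* if some line of this kind meets the interior of $I_i\times I_j$. A line meets the interiors of fewer than $2m$ of the $m^2$ grid squares. The expected number of cut pairs is therefore at most $2N/m<M/2$. We fix intervals for which at least $M/2$ pairs are not cut.

The vertices of $I_1\times\dots\times I_n$ are $x^0+\sigma/m$ with $\sigma\in\{\pm1\}^n$, where $x^0$ is the centre of this box. Every summand of $f-F$ other than $f_0$ depends on at most two variables. Hence,
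$$(f-F)(x^0+\sigma/m)=b_0+b^\top\sigma+\sigma^\top W\sigma\qquad\text{for all }\sigma\in\{\pm1\}^n,$$
where $W$ is symmetric with zero diagonal. If $\{i,j\}$ is not cut, all summands of $f$ that contain both $x_i$ and $x_j$ are affine over the box. In this case, $W_{ij}=-Q_{ij}/m^2$.

The right-hand side above is multilinear in $\sigma$, so it is bounded by $\varepsilon$ in modulus over all of $B$. The same holds for its even part. Thus, $\sigma^\top W\sigma$ has range at most $2\varepsilon$. The Cauchy–Schwarz inequality and Lemma 1(a), applied to $W$, give
$$\frac M{m^2}\le\sum_{i,j}|W_{ij}|\le\sqrt n\sum_i\|W_i\|_2\le2\sqrt{2n}\,\varepsilon.$$
As $M\ge n^2/4$, we obtain $m^2\ge n^{3/2}/(12\varepsilon)$. The claim follows from $N\ge(m-1)M/4$. □

#### 3.1.3 Comparison of general and termwise approximations

A uniformly random sign matrix has spectral norm $(2+o(1))\sqrt n$ with probability tending to one [7]. The proportion of flat matrices among all sign matrices thus tends to one as $n\to\infty$. Random sign matrices are also used in [4], where they separate the McCormick relaxation from the convex hull. In our setting, they separate the two kinds of approximation by a factor of order $n$.

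**Theorem 3** *There are absolute constants $c,C>0$ such that, for every flat sign matrix $Q$ and all $0<\varepsilon\le c\Delta$,*
$$cn\sqrt{\Delta/\varepsilon}\le N(F,\varepsilon)\le Cn\sqrt{\Delta/\varepsilon}$$
*and*
$$cn^2\sqrt{\Delta/\varepsilon}\le N_2(F,\varepsilon)\le Cn^2\sqrt{\Delta/\varepsilon}.$$
*Moreover, $\frac12n^{3/2}\le\Delta\le6n^{3/2}$.*

*Proof* The lower bound on $\Delta$ follows from Lemma 1(a), and the upper bound from $|F(x)|\le3\sqrt n\,\|x\|_2^2$. The upper bounds on $N$ and $N_2$ are given by Theorem 1 and Lemma 6. Inserting $n^{3/2}\ge\Delta/6$ into Lemma 7 gives the lower bound on $N_2$.

The squared eigenvalues of $Q$ sum to $n(n-1)\ge n^2/2$. Those eigenvalues with modulus below $\sqrt n/2$ contribute at most $n^2/4$ to this sum, and every other one contributes at most $9n$. Hence, at least $n/36$ eigenvalues have modulus at least $\lambda:=\sqrt n/2$, and $k\ge n/72$ of them have the same sign. Since $\Delta\le864k\lambda$, Theorem 2 yields
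$$N(F,\varepsilon)\ge k\Big(\frac1{16}\sqrt{\frac\Delta{864\varepsilon}}-1\Big).$$
This completes the proof if $c$ is small enough. □

### 3.2 Number of simplices for a given matrix

Particular functions can be much easier than Theorem 1 suggests. For instance, $(x_1+\dots+x_n)^2$ needs only one univariate function. We now identify the quantity that governs each instance. In this section, we assume that $Q$ has no zero row, since a variable that does not occur in $F$ can be deleted.

For a symmetric matrix $A=\sum_k\lambda_ku_ku_k^\top$ with orthonormal $u_k$, we write $|A|^{1/2}:=\sum_k|\lambda_k|^{1/2}u_ku_k^\top$.

**Definition 4** We set
$$\Gamma(Q):=\inf\Big\{\operatorname{tr}|D^{-1/2}QD^{-1/2}|^{1/2}:\ D=\operatorname{diag}(d),\ d>0,\ \sum_id_i=1\Big\}.$$

The optimal weights satisfy a balancing condition, in the spirit of Lewis's change of density [9].

**Lemma 8** *The infimum is attained. For a minimizer $D$ and $A:=D^{-1/2}QD^{-1/2}$, we have $(|A|^{1/2})_{ii}=\Gamma(Q)\,d_i$ for all $i$.*

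*Proof* For every $i$, there is a $j$ with $Q_{ij}\ne0$. For any feasible $D$, the objective is at least $|A_{ij}|^{1/2}\ge|Q_{ij}|^{1/2}d_i^{-1/4}$. It thus tends to infinity as $d_i\to0$, and a minimizer exists.

The function $(\operatorname{tr}D)^{1/2}\operatorname{tr}|D^{-1/2}QD^{-1/2}|^{1/2}$ is invariant under scaling of $D$. Our minimizer therefore minimizes it over all positive diagonal matrices. Replace $d_i$ by $e^sd_i$, and let $A(s)$ be the resulting matrix. With $E:=e_ie_i^\top$, we have $A'(0)=-\frac12(EA+AE)$.

The rank of $A(s)$ is constant. For small $s$, we thus have $\operatorname{tr}|A(s)|^{1/2}=\operatorname{tr}\omega(A(s))$, where $\omega$ is a smooth function that vanishes near zero and equals $|t|^{1/2}$ near the non-zero eigenvalues of $A$. The derivative of this trace at $s=0$ is
$$\operatorname{tr}\big(\omega'(A)A'(0)\big)=-\operatorname{tr}\big(EA\,\omega'(A)\big)=-\tfrac12(|A|^{1/2})_{ii}.$$
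The factor $(\operatorname{tr}D)^{1/2}$ has derivative $d_i/2$. The derivative of the product vanishes, which is the claim. □

**Theorem 4** *Let $Q$ be symmetric without zero rows, and let $L:=\ln(4n)$. For all $\varepsilon>0$,*
$$\frac{\Gamma(Q)}{128L^2\sqrt\varepsilon}-n\ \le\ N(F,\varepsilon)\ \le\ \frac{CL\,\Gamma(Q)}{\sqrt\varepsilon}.$$

*Proof* Take $D$ and $A=\sum_k\lambda_ku_ku_k^\top$ from Lemma 8, and abbreviate $\Gamma:=\Gamma(Q)$.

*Upper bound.* Set $t_k:=\sqrt n\,u_k^\top D^{1/2}x$. Over $B$, we have
$$F(x)=\frac1n\sum_k\lambda_kt_k^2\qquad\text{and}\qquad\sum_kt_k^2\le n.$$
It therefore suffices to approximate $t^2$ over $[-\sqrt n,\sqrt n]$ with error $\delta_k(1+t^2)$ for each $\lambda_k\neq0$, where $\delta_k:=\varepsilon/(2|\lambda_k|)$.

If $\delta_k\ge1$, we omit the summand. Otherwise, let $\theta:=\sqrt{\delta_k}/2$ and interpolate at the points $\sinh(i\theta)$, $i\in\mathbb Z$. The interval containing $t$ has length at most $\theta e^\theta\sqrt{1+t^2}$. The interpolation error is at most a quarter of the squared length, and hence at most $\delta_k(1+t^2)$. We need at most
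$$2\lceil\operatorname{arsinh}(\sqrt n)/\theta\rceil\le CL\sqrt{|\lambda_k|/\varepsilon}$$
intervals. Summing over $k$ proves the upper bound.

*Lower bound.* After possibly replacing $Q$ by $-Q$, the positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $A$ satisfy $\sum_j\sqrt{\lambda_j}\ge\Gamma/2$. Since $\sum_{j\le n}1/j\le L$, there is an index $k$ with
$$k\sqrt{\lambda_k}\ge\frac\Gamma{2L}.\tag{4}$$
Let $U:=D^{-1/2}(u_1,\dots,u_k)$. Then $F(Uz)=\sum_{j\le k}\lambda_jz_j^2\ge\lambda_k\|z\|_2^2$. By Lemma 8 and (4), the rows of $U$ satisfy
$$\|U_i\|_2^2=\frac1{d_i}\sum_{j\le k}(u_j)_i^2\le\frac{(|A|^{1/2})_{ii}}{d_i\sqrt{\lambda_k}}=\frac\Gamma{\sqrt{\lambda_k}}\le2kL.$$

Let $z\in\mathbb R^k$ have independent centred Gaussian entries with standard deviation $\beta:=1/(2L\sqrt k)$. Each $(Uz)_i$ has variance at most $1/(2L)$, so it leaves $[-1,1]$ with probability at most $2e^{-L}=1/(2n)$. Thus, $z$ lies in $K=\{z:Uz\in B\}$ with probability at least $\frac12$. The density of $z$ is at most $(2\pi\beta^2)^{-k/2}$, and therefore
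$$\operatorname{vol}(K)\ge\tfrac12(2\pi\beta^2)^{k/2}\ge\beta^k.$$
Lemma 5 and (4) now give
$$N(F,\varepsilon)+k\ge\frac{k\sqrt{\lambda_k}}{64L\sqrt\varepsilon}\ge\frac\Gamma{128L^2\sqrt\varepsilon}.\qquad\square$$

### 3.3 Discussion and guidelines for practice

For the dense functions of Theorem 3, neither switching between Bin1, Bin2 and Bin3 nor optimizing their vertices improves on the common grid of Lemma 6 by more than a constant factor. A larger saving requires linear forms with more variables. We have not optimized the constant in Theorem 1, and the proof makes it large. The construction in Theorem 4 uses only squares and is the more natural one to test computationally.

Both constructions depend on $Q$ and approximate only the sum $F$, not its individual products. For a model with $M$ quadratic functions and a relative error $\delta\le1$, Theorem 1 gives $O(Mn/\sqrt\delta)$ simplices. The univariate functions in Lemma 6 do not depend on $Q$, so $O(n^2/\sqrt\delta)$ simplices serve all $M$ functions at once. Our bound is thus the better one for models with few dense quadratic functions.

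Finally, the lower bounds concern simplices of univariate approximations. They do not apply to the number of binary variables in logarithmic encodings such as those of [2, 6]. We also make no claim about the strength of the continuous relaxations, which is the second criterion in [1].

## 4 Conclusion and discussion

For relative errors $\delta$ below an absolute constant, the worst-case size of a univariate approximation of a quadratic function over a box is $\Theta(n/\sqrt\delta)$. Up to a constant factor, a function containing all $\binom n2$ products is thus no more expensive than one containing $\lfloor n/2\rfloor$ disjoint products. Termwise reformulations miss this optimum by a factor of order $n$ for almost all sign matrices.

A univariate approximation of size $N$ is a ReLU network with one hidden layer of at most $N+2$ neurons. Conversely, such a network of width $w$ is a univariate approximation of size at most $2w$. Our bounds therefore also give the optimal worst-case order of the width of these networks for quadratic functions.

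Two questions remain open. One is whether the logarithmic gap in Theorem 4 can be closed. The other is whether the order in Theorem 1 can be reached by interpolating squares alone.

## Appendix A: Proof of Lemma 3

For $r<1$, the zero function satisfies both estimates by (2). Let $r\ge1$, $m:=\lceil r\rceil$ and $H\in\{\Psi,\Phi\}$. We use the $2m-1$ distinct positive vertices $(i/m)^2$ and $m/i$, $i=1,\dots,m$.

Let $H_r$ be the even continuous function that vanishes on $[0,m^{-2}]$, agrees with $H$ at all positive vertices except the first, is linear between consecutive vertices and is constant on $[m,\infty)$. It has at most $4m-1\le8r$ pieces.

The error of linear interpolation over an interval $I$ is at most $\frac18|I|^2\max_I|H''|$. We combine this with (2) and distinguish four cases for $u\ge0$.

1) Let $u\le m^{-2}$. The error is $|H(u)|$. It is at most $Cm^{-4}$ for $\Psi$ and at most $Cu^4\le Cm^{-2}u^3$ for $\Phi$.

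2) Let $u\in I=[(i/m)^2,((i+1)/m)^2]$ with $1\le i<m$. Then $|I|\le3\sqrt u/m$ and $I\subseteq[0,4u]$. The interpolation error is thus at most $Cm^{-2}$ for $\Psi$ and at most $Cm^{-2}u^3$ for $\Phi$. For $i=1$, the modified value at the first vertex adds at most $|H(m^{-2})|$. This is at most $Cm^{-4}$ for $\Psi$ and at most $Cm^{-8}\le Cm^{-2}u^3$ for $\Phi$.

3) Let $u\in I=[m/(i+1),m/i]$ with $1\le i<m$. Then $|I|\le2u^2/m$ and $I\subseteq[u/2,\infty)$, so $\max_I|H''|\le Cu^{-2}$. The error is at most $Cm^{-2}u^2$.

4) Let $u\ge m$. The error is at most $2\sup|H|\le Cm^{-2}u^2$.

We have $u\le1$ in the first two cases and $u\ge1$ in the last two. As $m\ge r$, both estimates follow. □

## References

1. Bärmann, A., Burlacu, R., Hager, L., Kleinert, T.: On piecewise linear approximations of bilinear terms: structural comparison of univariate and bivariate mixed-integer programming formulations. J. Global Optim. **85**, 789–819 (2023)
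2. Beach, B., Burlacu, R., Bärmann, A., Hager, L., Hildebrand, R.: Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part I (2022). arXiv:2211.00876
3. Boas, R.P.: The derivative of a trigonometric integral. J. Lond. Math. Soc. **12**, 164–165 (1937)
4. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
5. Burlacu, R., Hager, L., Hildebrand, R.: Optimal triangulations for piecewise linear approximations of non-convex variable products (2026). arXiv:2604.04026
6. Dong, H., Luo, Y.: Compact disjunctive approximations to nonconvex quadratically constrained programs (2018). arXiv:1811.08122
7. Füredi, Z., Komlós, J.: The eigenvalues of random symmetric matrices. Combinatorica **1**, 233–241 (1981)
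8. Glover, F.: Improved linear integer programming formulations of nonlinear integer problems. Manag. Sci. **22**, 455–460 (1975)
9. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. **63**, 207–212 (1978)
10. Pisier, G.: Grothendieck's theorem, past and present. Bull. Am. Math. Soc. **49**, 237–323 (2012)
11. Ploussard, Q., Usis, M., Iwakin, O., Pavičević, M.: When MILP beats QP: piecewise-linear reformulations of sequentially coupled bilinear programs (2026). arXiv:2608.27312
12. Rosen, J.B., Pardalos, P.M.: Global minimization of large-scale constrained concave quadratic problems by separable programming. Math. Program. **34**, 163–174 (1986)
13. Safran, I., Shamir, O.: Depth-width tradeoffs in approximating natural functions with neural networks. In: Proceedings of the 34th International Conference on Machine Learning (2017)
14. Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. **58**, 197–208 (1976)
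15. Vaaler, J.D.: A geometric inequality with applications to linear forms. Pac. J. Math. **83**, 543–553 (1979)
16. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
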